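# Stochastic Graph Exploration with a Strict Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic graph exploration, a strategy grows a connected subgraph from a source by probing edges of independent random cost, and collects the rewards of the vertices it reaches within a budget. Beyond stars, the guarantees in earlier work on this problem enlarge the budget or restrict the costs. We ask what an efficient adaptive strategy can achieve with the original budget and arbitrary costs, written in binary. For trees of depth $d$, we give a $32^d$-approximation that runs in time $N^{O(d)}$, where $N$ is the input length. The same guarantee holds in every graph against the best strategy whose exploration tree has depth at most $d$. We then show that the exponential loss is necessary. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio on trees of fixed depth $d\ge3$ is $2^{\Theta(d)}$, so general trees admit no constant ratio. Under the randomized Exponential Time Hypothesis, no quasi-polynomial-time algorithm achieves ratio $N^{o(1/\log\log N)}$ on trees.

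**Keywords:** Stochastic optimization · Graph exploration · Adaptive strategies · Hardness of approximation

## 1 Introduction

An agent exploring a network often learns the cost of a link only by paying it. Anagnostopoulos, Cohen, Leonardi and Łącki [1] modeled this as *stochastic graph exploration*. They showed that a probing order fixed in advance can lose a factor $\Omega(n)$ on an $n$-vertex tree, and that a logarithmically larger budget repairs the loss. Cohen [5] reduced the augmentation to a constant for spiders and for trees whose root paths have small expected cost. He also showed that his linear program has an unbounded gap on general trees, and raised the question of how to bound the optimum there.

The $\Omega(n)$ example explains why *non-adaptive* strategies need extra budget. It does not say whether efficient algorithms need it. When the budget is a deadline that cannot be moved, one would rather react to the observed costs. There are reasons to expect this to work on trees. With deterministic costs the problem has an FPTAS [14], and on a star it is stochastic knapsack, which has a constant approximation with the original budget [6].

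We show that, under standard complexity assumptions, no efficient adaptive strategy achieves a constant ratio on trees. We also determine how the best ratio grows with the depth.

**Problem Definition.** An instance $\mathcal I=(V,E,r,\pi,\mathcal R,B)$ consists of a directed or undirected graph on $n$ vertices, a source $r$, nonnegative vertex rewards $\mathcal R$ with $\mathcal R(r)=0$, and an integer budget $B\ge1$. Edge $e$ has a nonnegative integer cost $C(e)$, drawn independently from an explicitly listed finite distribution $\pi(e)$. All numbers are rational and written in binary, and $N$ denotes the input length.

Initially only $r$ is connected. In each step, a strategy probes an edge leaving a connected vertex, pays and observes its cost, and connects the other endpoint. It collects that vertex's reward, once, if the total paid is still at most $B$. The process halts when the total exceeds $B$. The *gain* of a strategy is its expected reward, and $\mathrm{OPT}$ is the largest gain of an adaptive strategy. A *$\rho$-approximation* is a possibly randomized algorithm that chooses the probes and gains at least $\mathrm{OPT}/\rho$ with budget $B$. Its running time counts all computation in a run.

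### 1.1 Summary of Results and Techniques

**Bounded Depth.** Trees of depth $d$ admit a $32^d$-approximation in time $N^{O(d)}$ (Theorem 6). Depth counts edges, and the cost distributions are unrestricted. In an arbitrary graph, the algorithm has the same ratio against the best strategy whose exploration tree has depth at most $d$. It also applies to the first $d$ generations of a finite-horizon branching bandit (Corollary 7).

**Hardness on Trees.** For every fixed $d\ge3$, trees of depth at most $d$ admit no polynomial-time $1.06^{\lfloor(d-1)/2\rfloor}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 12). Estimating $\mathrm{OPT}$ within this factor is NP-hard. This answers Cohen's question for the original budget: unless $\mathrm P=\mathrm{NP}$, no polynomial-time computable bound is within a constant factor of $\mathrm{OPT}$ on all trees.

Under the randomized Exponential Time Hypothesis (ETH), the lower bound grows to $N^{\Omega(1/\log\log N)}$, even for quasi-polynomial time. On trees of depth at most $3\log N/\log\log N$, our algorithm matches this up to the constant in the exponent (Corollary 13).

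Two questions remain open. For trees of unrestricted depth we do not improve on ratio $n$, which is obtained by probing the path to a uniformly random vertex. Also, our hard instances have exponentially large budgets, so the lower bounds do not cover budgets written in unary.

**Our Techniques.** Viewing cost as time, we describe a strategy by how long each edge *waits* between becoming available and being probed. Our linear program records the waits and costs along each root path, and bounds the later work conditioned on each record. The rounding samples requests to probe edges and serves them in order of $\text{wait}\cdot2^{-\text{depth}}$. This discount divides each wait geometrically among the ancestors of the edge. The delay caused at each ancestor can then be bounded separately, at a constant loss per level.

For hardness, we use edges that are rarely free and otherwise consume an entire scale of the budget. A strategy gets one useful failed attempt per scale, and gaining access to many scales is a coverage problem. A free edge leads to a new copy of the construction on a shorter interval of scales. The gaps of the nested copies multiply.

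### 1.2 Related Work

The closest works are [1,5]. With augmentation $O(\log nR)$, where $R$ is the largest reward, [1] obtains ratio $O(1)$ on trees and $O(\log nR)$ on graphs. Cohen [5] obtains ratio $O(1/\epsilon)$ with augmentation $1+\epsilon$ on spiders. He needs no augmentation when the truncated expected costs on every root path sum to at most $(1-\epsilon)B$. These strategies are non-adaptive, whereas ours must be adaptive: the $\Omega(n)$ example of [1] has depth two. We know of no earlier bound excluding a constant ratio for adaptive strategies on trees. Related problems include stochastic knapsack [3,6], stochastic orienteering [2,11], and Pandora's box with order constraints [4].

Gupta, Krishnaswamy, Molinaro and Ravi [10] and Ma [16] give constant approximations for Markovian bandits with a strict budget. Ma's model includes spiders with unary costs, but a branching subtree becomes an arm with exponentially many states. We borrow damped sampling from a time-based relaxation, and service by priority, from these papers. Truncation of costs comes from [6]. Top-down rounding and constraints conditioned on a root path come from work on Steiner problems [8,9,17].

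Our reduction starts from Feige's theorem [7]. Its geometrically growing test costs are modeled on the example in [1], restated as Example 14 in [5]. Amplifying a gap by recursive composition is a standard idea; see [12,15].

## 2 Preliminaries

**Types of Strategies.** A probe between two connected vertices can be replaced by a free private sample of its cost. We therefore assume that the probed edges form a tree rooted at $r$, the *exploration tree*. Let $\mathrm{OPT}_d$ be the largest gain of a strategy whose exploration tree always has depth at most $d$. On a tree of depth at most $d$, we have $\mathrm{OPT}_d=\mathrm{OPT}$.

**Notations.** Logarithms are base two. In a run, let $s(v)$ and $f(v)$ be the total cost just before and just after the probe that connects $v$, and let $f(r)=0$. If $u$ is the parent of $v$ in the exploration tree, the *wait* of $v$ is the integer $s(v)-f(u)\in[0,B]$. We round it down to an element of
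$$\mathcal W=\{0\}\cup\{2^j: j=0,1,\dots,\lfloor\log B\rfloor\}.$$
A wait is at most twice its rounded value.

A *record* is a sequence
$$\alpha=\big((e_1,w_1,c_1),\dots,(e_k,w_k,c_k)\big),\qquad 0\le k\le d,$$
where $e_1,\dots,e_k$ is a simple path from $r$, $w_i\in\mathcal W$, and $c_i$ is in the support of $\pi(e_i)$. Write $|\alpha|=k$, and let $v(\alpha)$ be the last vertex of the path. An edge $e$ *extends* $\alpha$ if appending a triple $(e,w,c)$ gives a record, denoted $\alpha\circ(e,w,c)$.

Write $\alpha\prec\beta$ if $\alpha$ is a proper prefix of $\beta$, and let $\beta^-$ be $\beta$ without its last triple. For a prefix $\alpha$ of $\beta$, let $w(\alpha,\beta)$ and $c(\alpha,\beta)$ be the sums of the waits and of the costs in $\beta$ after $\alpha$. A nonempty record $\gamma$ is *timely* if
$$w(\emptyset,\gamma)+c(\emptyset,\gamma)\le B.$$
A record *occurs* in a run if its path lies in the exploration tree, with the listed rounded waits and costs. This includes a last probe that exceeds the budget.

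## 3 Bounding Adaptive Strategies of Depth $d$

For $\alpha\prec\beta$ and $\tau\in\mathcal W\setminus\{0\}$, define the *load*
$$\ell_\tau(\alpha,\beta)=\min\{c(\alpha,\beta),\tau\}-\min\{c(\alpha,\beta^-),\tau\}.$$
This is the part of the last edge of $\beta$ that lies within cost $\tau$ of $\alpha$. For $1\le m\le d$, let
$$A(\alpha,m,\tau)=\{\beta\succ\alpha:\ |\beta|=|\alpha|+m,\ \ w(\alpha,\beta)\le(2^{m+1}-2)\tau\}.$$
Edges with short waits compete for a short period of time, which limits their total load.

**Lemma 1.** *In every run in which $\alpha$ occurs,*
$$\sum_{\beta\in A(\alpha,m,\tau)\text{ occurring}}\ell_\tau(\alpha,\beta)\le(2^{m+2}-3)\tau.$$

*Proof.* Let $a=v(\alpha)$. Consider a term with load $\ell>0$, and let $v=v(\beta)$. Summing waits and costs along the path from $a$ to $v$ gives
$$f(a)\le s(v)\le f(a)+2w(\alpha,\beta)+c(\alpha,\beta^-).$$
Since $\ell>0$, we have $c(\alpha,\beta^-)+\ell\le\tau$. Hence
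$$[s(v),s(v)+\ell)\subseteq[f(a),\,f(a)+(2^{m+2}-3)\tau).$$
The interval on the left also lies in $[s(v),f(v))$. The intervals of different terms are therefore disjoint, and the bound follows. ∎

Let $\Psi_d$ be the value of the following linear program. The constraints range over all records $\alpha$, edges $e$ extending $\alpha$, vertices $z$, and admissible $w,c,m,\tau$.

$$
\begin{aligned}
\max\quad&\sum_{\gamma\text{ timely}}\mathcal R(v(\gamma))\,x_\gamma\\
\text{s.t.}\quad&x_{\alpha\circ(e,w,c)}=y_{\alpha,e,w}\Pr[C(e)=c] &&(1)\\
&\sum_{w\in\mathcal W}y_{\alpha,e,w}\le x_\alpha &&(2)\\
&\sum_{\beta\succ\alpha:\ v(\beta)=z}x_\beta\le x_\alpha &&(3)\\
&\sum_{\beta\in A(\alpha,m,\tau)}\ell_\tau(\alpha,\beta)\,x_\beta\le(2^{m+2}-3)\,\tau\,x_\alpha &&(4)\\
&x_\emptyset=1,\qquad x,y\ge0.
\end{aligned}
$$

**Theorem 2.** *For every instance, $\mathrm{OPT}_d\le\Psi_d$, and the program can be solved in time $N^{O(d)}$.*

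*Proof.* Fix a strategy whose exploration tree has depth at most $d$. Let $x_\alpha$ be the probability that $\alpha$ occurs. Let $y_{\alpha,e,w}$ be the probability that $\alpha$ occurs and $e$ is probed from $v(\alpha)$ with rounded wait $w$.

The latter event is determined without seeing $C(e)$, which gives (1). An edge is probed at most once, which gives (2). At most one occurring record ends at $z$, and prefixes of occurring records occur, which gives (3). Taking expectations in Lemma 1 gives (4). The record of a collected vertex is timely because waits are rounded down. The objective is thus at least the gain of the strategy.

There are at most $N$ pairs $(e,c)$ and $|\mathcal W|=O(N)$, so the program has size $N^{O(d)}$. ∎

## 4 Bounded Depth Exploration

### 4.1 Adaptive Algorithm

The algorithm keeps a priority queue of *requests* $(\alpha,e,w)$. Serving a request generates a new record. Ties are broken by any fixed rule.

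```
Data: an instance and a depth d

Procedure Expand(α)
    for each edge e extending α, independently:
        choose at most one w ∈ W, each with probability y[α,e,w] / (16·x[α])
        if w was chosen: insert (α,e,w) with key w·2^(−|α|−1)

(x,y) ← an optimal solution of the linear program
Expand(∅)
while the queue is nonempty:
    remove a request (α,e,w) of minimum key
    if the far endpoint of e is not connected:
        probe e and set c ← C(e)
    else:
        draw c from π(e) privately, paying nothing
    generate the record α∘(e,w,c) and call Expand on it
```

**Algorithm DiscountedWait.** The sampling is well defined by (2), and every generated record has positive $x$-value by (1).

For the analysis, we let the algorithm continue after exceeding the budget, without collecting further rewards. Let $\mathcal T$ consist of $\emptyset$ and all generated records. At any moment, the *virtual cost* is the sum of the last costs of the records generated so far. It is at least the cost actually paid. Thus, if the virtual cost is at most $B$ just after $\gamma$ is generated, the reward of $v(\gamma)$ has been collected.

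**Lemma 3.** *$\mathcal T$ is a branching process: independently for each edge $e$ extending $\alpha\in\mathcal T$, the record $\alpha$ has at most one child through $e$, and this child is $\beta$ with probability $x_\beta/(16x_\alpha)$.*

*Proof.* An edge whose far endpoint is not connected has never been probed. In both branches of the algorithm, therefore, $c$ has distribution $\pi(e)$ conditioned on the past. The sequence of generated records has the same law as if the choice of $w$ and the value of $c$ were drawn in advance, independently for every pair $(\alpha,e)$. The stated probability follows from (1). ∎

### 4.2 The Delay of a Single Record

Fix a timely record $\gamma=((e_j,w_j,c_j))_{j=1}^k$ with $x_\gamma>0$, and condition on $\gamma\in\mathcal T$. Let $\alpha_i$ be its prefix of length $i$. For $0\le i<k$, set
$$\sigma_i=\max_{i<j\le k}w_j2^{i-j},\qquad\tau_i=\max\{\sigma_i,1\}\in\mathcal W.$$
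We think of $\sigma_i$ as the delay allowed at $\alpha_i$. The waits of $\gamma$ pay for all these allowances, since
$$\sum_{i=0}^{k-1}\sigma_i\le\sum_{j=1}^kw_j\sum_{i=0}^{j-1}2^{i-j}\le\sum_{j=1}^kw_j.\tag{5}$$

Let $\mathcal S_i$ be the set of records $\beta\in\mathcal T$ with $\beta\succ\alpha_i$ whose $(i+1)$st edge is not $e_{i+1}$. Every record of $\mathcal T$ is a prefix of $\gamma$, has $\gamma$ as a prefix, or lies in some $\mathcal S_i$. By Lemma 3, the sets $\mathcal S_0,\dots,\mathcal S_{k-1}$ are independent under our conditioning. Moreover, for $\beta\succ\alpha_i$,
$$\Pr[\beta\in\mathcal S_i]\le16^{-(|\beta|-i)}\,x_\beta/x_{\alpha_i}.\tag{6}$$

Call $\beta\in\mathcal S_i$ *urgent* if its waits $w'_j$ satisfy $w'_j2^{i-j}\le\sigma_i$ for all $i<j\le|\beta|$.

**Lemma 4.** *Every record of $\mathcal S_i$ generated before $\gamma$ is urgent.*

*Proof.* Let $\beta$ be such a record, and let $i<j\le|\beta|$. Its prefix of length $j$ is generated after $\alpha_i$ is expanded and before $\gamma$ is generated. When the request for this prefix is removed, let $\alpha_t$ be the shortest prefix of $\gamma$ not yet generated. Then $t>i$, and the request for $\alpha_t$ is in the queue. Comparing keys gives $w'_j2^{-j}\le w_t2^{-t}\le\sigma_i2^{-i}$. ∎

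Let $Z_i$ be the sum of the last costs of the urgent records in $\mathcal S_i$. Call $\mathcal S_i$ *quiet* if $Z_i\le\sigma_i$ and no record of $\mathcal S_i$ ends at $v(\gamma)$.

**Lemma 5.** *Each $\mathcal S_i$ is quiet with probability at least $1/2$.*

*Proof.* Let $Y_i$ be the sum of $\ell_{\tau_i}(\alpha_i,\beta)$ over the urgent $\beta\in\mathcal S_i$. We first show that $Z_i>\sigma_i$ implies $Y_i\ge\tau_i$.

As $Z_i$ is an integer, $Z_i>\sigma_i$ gives $Z_i\ge\tau_i$. Suppose that some urgent $\beta$ has $c(\alpha_i,\beta)\ge\tau_i$. Its prefixes of length greater than $i$ are all urgent, and their loads sum to $\tau_i$. If there is no such $\beta$, every urgent record has load equal to its last cost, so $Y_i=Z_i$. In both cases $Y_i\ge\tau_i$.

An urgent record of length $i+m$ satisfies
$$w(\alpha_i,\beta)\le\sigma_i(2+4+\dots+2^m)\le(2^{m+1}-2)\tau_i,$$
so it lies in $A(\alpha_i,m,\tau_i)$. By Markov's inequality, (6) and (4),
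$$\Pr[Z_i>\sigma_i]\le\frac{\mathbb E[Y_i]}{\tau_i}\le\sum_{m\ge1}\frac{2^{m+2}-3}{16^m}=\frac47-\frac15=\frac{13}{35}.$$
By (6) and (3), some record of $\mathcal S_i$ ends at $v(\gamma)$ with probability at most $1/16$. Finally, $13/35+1/16<1/2$. ∎

### 4.3 Putting Things Together

**Theorem 6.** *On every directed or undirected graph, Algorithm DiscountedWait runs in time $N^{O(d)}$ and gains at least $\Psi_d/32^d\ge\mathrm{OPT}_d/32^d$ with budget $B$. In particular, it is a $32^d$-approximation on trees of depth at most $d$.*

*Proof.* Each record is generated at most once, which together with Theorem 2 gives the running time.

For a timely $\gamma$ of length $k$ with $x_\gamma>0$, let $\mathcal E_\gamma$ be the event that $\gamma\in\mathcal T$ and all of $\mathcal S_0,\dots,\mathcal S_{k-1}$ are quiet. Lemmas 3 and 5 and independence give
$$\Pr[\mathcal E_\gamma]\ge16^{-k}x_\gamma\cdot2^{-k}\ge32^{-d}x_\gamma.$$
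On this event, Lemma 4 and (5) bound the virtual cost just after $\gamma$ is generated by
$$\sum_jc_j+\sum_iZ_i\le\sum_j(c_j+w_j)\le B.$$
Hence $v(\gamma)$ is collected.

Paths in records are simple, so on $\mathcal E_\gamma$ no other record of $\mathcal T$ ends at $v(\gamma)$. The events of distinct records ending at the same vertex are therefore disjoint. The gain is at least
$$\sum_\gamma\mathcal R(v(\gamma))\Pr[\mathcal E_\gamma]\ge32^{-d}\,\Psi_d.\qquad∎$$

On a general graph, the depth bound applies only to the benchmark. The algorithm's own exploration tree may be deeper.

The proof also covers a finite-horizon version of the *branching bandits* of Weiss [18]. Here we start with a list of arms, the first generation. Each arm has a type and can be pulled once. A pull draws an independent outcome from an explicit distribution for that type. The outcome specifies an integer duration, a nonnegative reward, and a list of arms of the next generation. The reward counts if the pull ends by time $B$.

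**Corollary 7.** *For branching bandits, an $N^{O(d)}$-time algorithm gains at least a $32^{-d}$ fraction of the gain of any policy that pulls only arms of the first $d$ generations.*

*Proof.* In a record, replace each edge by a position in the relevant list of arms, and each cost by a full outcome. Use durations as costs, and use the reward of the last outcome in the objective. Drop (3) and the condition on $v(\gamma)$ in the definition of quiet. Theorem 2 and Lemmas 3–5 keep their proofs, with every served request now a real pull. Distinct generated records are distinct pulls, so their rewards add and disjointness is not needed. ∎

## 5 Hardness on Trees

We use the following gap form of Feige's result on maximum coverage, with $2/3$ in place of $1-1/e+\epsilon$.

**Theorem 8 (Feige [7], Section 5).** *There is a polynomial-time reduction from a 3-SAT formula to a universe $U$, a family $\mathcal F$ of subsets of $U$, and an integer $k$, with the following properties. If the formula is satisfiable, then $k$ sets cover $U$. Otherwise, any collection of at most $k$ sets covers at most $\frac23|U|$ elements.*

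Let $M\ge2$ be the number of variables in the formula. By duplicating all elements equally often, we assume $|U|\ge M$. We also assume that every element lies in some set, since otherwise the formula is unsatisfiable.

### 5.1 The Construction

List the elements of $U$ one hundred times. Each repetition is a *round*, and each of the $L=100|U|$ positions is a *slot*. Set
$$q=\frac1{4k},\qquad\eta=\frac1{100L}.$$
For integers $h,b\ge0$, we define a rooted tree $T(h,b)$. Its costs use two numbers $K$ and $B$, which are fixed below and do not affect its shape.

- $T(0,b)$ is a single *final edge* of deterministic cost $B-K^{b+1}+1$, leading to a leaf of reward $1$.
- For $h\ge1$, the root of $T(h,b)$ has a child $v_S$ for every $S\in\mathcal F$. The edge to $v_S$ is a *gate*. It costs $B+1$ with probability $q$, and $0$ otherwise.
- For every slot $t$ whose element lies in $S$, a *test* joins $v_S$ to the root of a new copy of $T(h-1,\,b+(t-1)L^{h-1})$. With probability $\eta$ the test *passes* and costs $0$. Otherwise it *fails* and costs $K^{b+tL^{h-1}}$.

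All other rewards are zero. For $H\ge1$, the instance $\mathcal I_H$ is the tree $T(H,0)$, where $K$ is its number of vertices and the budget is $B=2K^{L^H}$.

The depth is $2H+1$, and $L^H\le K\le2(2|\mathcal F|L)^H$. Each cost has $O(L^H\log K)$ bits. Hence, for an absolute constant $c_0$,
$$M^H\le N\le M^{c_0H},\tag{7}$$
and the instance can be built in time polynomial in $N$.

**Observation 9.** *A run on $\mathcal I_H$ collects at most one reward. A final edge inside a copy of $T(h,b)$ yields its reward only if the total paid before it is less than $K^{b+L^h}$.*

*Proof.* The edge of $T(0,b')$ fits in the budget exactly when the previous total is less than $K^{b'+1}$. By induction, the copies of $T(0,b')$ inside $T(h,b)$ have $b\le b'<b+L^h$. This gives the second statement. It also shows that every final edge costs more than $B/2$, which gives the first. ∎

### 5.2 Satisfiable Formulas

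Let $p_1=0.00746$ and $p_0=0.00701$.

**Lemma 10.** *If $k$ sets cover $U$, then $\mathrm{OPT}(\mathcal I_H)\ge p_1^H$.*

*Proof.* We prove the following by induction on $h$. If a strategy has just reached the root of a copy of $T(h,b)$, and each cost paid so far is at most $K^b$, then it can collect a reward with probability at least $p_1^h$.

The tree has fewer than $K$ edges, so the total paid is less than $K^{b+1}$. This proves the case $h=0$.

For $h\ge1$, probe the gates of the cover. They all cost $0$ with probability $(1-q)^k\ge3/4$. Then, for $t=1,\dots,L$, probe one test of slot $t$ below these gates, until a test passes. Before the test of slot $t$, each paid cost is at most $K^{b+(t-1)L^{h-1}}$. Thus the total is less than $K^{L^H}<B$, and if the test passes, the induction hypothesis applies below it. Some test passes with probability
$$1-(1-\eta)^L\ge\eta L-(\eta L)^2/2=0.00995.$$
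Since $\frac34\cdot0.00995\ge p_1$, the claim follows. ∎

### 5.3 Unsatisfiable Formulas

A strategy may postpone gates, skip slots, and move between different copies. The next lemma allows for all of this.

**Lemma 11.** *If any at most $k$ sets cover at most $\frac23|U|$ elements, then $\mathrm{OPT}(\mathcal I_H)\le p_0^H$.*

*Proof.* Any $j$ sets cover at most $\phi(j)|U|$ elements, where
$$\phi(j)=\min\{1,\tfrac23\max\{1,j/k\}\}.$$
Indeed, for $j>k$, a random $k$ of these sets retain each covered element with probability at least $k/j$. Let $g(j)=(1-q)^j\le e^{-j/(4k)}$. Since $xe^{-x/4}$ increases on $[1,3/2]$,
$$\phi(j)g(j)\le\max\{2/3,\,e^{-3/8}\}<0.69\quad\text{for all }j\ge0.\tag{8}$$

It suffices to consider a deterministic strategy. We prove by induction on $h$ that, conditioned on any history that has just connected the root of a copy of $T(h,b)$, the strategy collects a reward in that copy with probability at most $p_0^h$. The case $h=0$ is trivial. For $h\ge1$, fix such a history. Below, "gate" and "test" refer only to the top layer of this copy.

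Call the probe of a test of slot $t$ *live* if the total paid before it is less than $K^{b+tL^{h-1}}$. By Observation 9, a reward below a test can be collected only if the probe of that test is live and passes. Let $X$ and $Y$ count the live probes that pass and that fail, respectively. By induction and a union bound, the probability in question is at most $p_0^{h-1}\mathbb E[X]$. Whether a test receives a live probe is determined without seeing its cost, so
$$\mathbb E[X]=\frac{\eta}{1-\eta}\,\mathbb E[Y].\tag{9}$$

To bound $\mathbb E[Y]$, fix the costs of all edges in the instance except the gates. The *reference run* is the run in which every gate costs $0$. The actual run follows it until it probes a gate of cost $B+1$, and then halts. Hence the conditional expectation of $Y$ is the sum of $g(j)$ over the failed live probes of the reference run, where $j$ is the number of gates probed earlier.

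After a test of slot $t$ fails, no probe of a slot $t'\le t$ is live. The failed live probes therefore have strictly increasing slots. For each round $i$ that contains one, let $j_i$ and $j_i'$ be the numbers of gates probed before its first and its last failed live probe.

The failed live probes of round $i$ correspond to distinct elements, all covered by $j_i'$ sets. Using $\phi\le1$ and (8), the round contributes at most
$$|U|\,\phi(j_i')\,g(j_i)\le|U|\big(0.69+g(j_i)-g(j_i')\big).$$
For rounds $i<i'$ we have $j_i'\le j_{i'}$, so the differences $g(j_i)-g(j_i')$ sum to at most $1$. Summing over the hundred rounds gives $\mathbb E[Y]\le70|U|=0.7L$.

Finally, (9) and $\eta\le10^{-4}$ give $\mathbb E[X]\le0.007/(1-\eta)\le p_0$. ∎

### 5.4 Putting Things Together

We use the randomized ETH (see [13]) in the form that 3-SAT on $M$ variables has no bounded-error algorithm running in time $2^{o(M)}$.

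**Theorem 12.** *The following hold for trees with costs in binary, even when rewards are $0$ or $1$ and each cost takes at most two values.*

*(a) Fix $d\ge3$ and let $\rho=1.06^{\lfloor(d-1)/2\rfloor}$. On trees of depth at most $d$, it is NP-hard to compute a number in $[\mathrm{OPT},\rho\,\mathrm{OPT}]$, and there is no polynomial-time $\rho$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) Assume the randomized ETH. For every $a\ge1$ there is $c>0$ such that no algorithm running in time $2^{O(\log^aN)}$ is an $N^{c/\log\log N}$-approximation, even on trees of depth at most $3\log N/\log\log N$.*

*Proof.* We have $p_1/p_0>1.06\cdot1.003$. By Lemmas 10 and 11, a number in $[\mathrm{OPT},1.06^H\,\mathrm{OPT}]$ for $\mathcal I_H$ decides satisfiability.

Now suppose that an algorithm achieves ratio $1.06^H$ on $\mathcal I_H$. By Observation 9, its gain is its probability of collecting a reward. This is at least $1.003\,p_0^H$ if the formula is satisfiable, and at most $p_0^H$ otherwise. By Chernoff bounds, $O(p_0^{-H})=2^{O(H)}$ simulated runs decide satisfiability with bounded error.

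For (a), take the constant $H=\lfloor(d-1)/2\rfloor$. The reduction is polynomial by (7).

For (b), take $H=\lceil M^{1/(2a)}\rceil$. For large $M$, (7) gives $\frac1{2a}\log M\le\log\log N\le\log M$, and hence
$$H\le\frac{\log N}{\log\log N}\le2ac_0H.$$
The first inequality gives the stated bound on the depth $2H+1$. With $c=(\log1.06)/(2ac_0)$, the second gives $N^{c/\log\log N}\le1.06^H$. The construction and all simulations take time
$$2^{O(H+\log^aN)}=2^{O(\sqrt M\log^aM)}=2^{o(M)},$$
contradicting the hypothesis. ∎

Combining Theorems 6 and 12, we obtain:

**Corollary 13.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio on trees of fixed depth $d\ge3$ is $2^{\Theta(d)}$. On trees of depth at most $3\log N/\log\log N$, ratio $N^{15/\log\log N}$ is achievable in quasi-polynomial time, whereas under the randomized ETH ratio $N^{o(1/\log\log N)}$ is not.*

The same hardness holds for maximizing the probability of reaching a single target in a graph. To see this, merge all rewarded leaves of $\mathcal I_H$ into one vertex of reward $1$. The two processes agree through the first probe of a final edge, and neither can gain anything afterwards.

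## 6 Examples

The first example shows, without complexity assumptions, that the gap of our linear program is exponential in $d$.

**Example 14.** Take a complete binary tree of depth $d$ with $B=1$. Leaves have reward $1$, other vertices have reward $0$, and each edge costs $0$ or $2$ with equal probability.

*Claim.* In Example 14, $\Psi_d\ge2^{d-1}\,\mathrm{OPT}$.

*Proof.* Collecting $j$ leaves requires the first $d+j-1$ probes to cost $0$. Thus $\mathrm{OPT}\le\sum_{j\ge1}2^{-(d+j-1)}=2^{1-d}$.

In the program, set $y_{\alpha,e,0}=x_\alpha$ whenever all waits and costs of $\alpha$ are zero. Set all other $y$-values to zero, and define $x$ by (1). The left sides of (2), (3) and (4) are at most $x_\alpha$, so the solution is feasible. Its value is $2^d\cdot2^{-d}=1$. ∎

The second example shows why a dynamic program that handles the subtrees one after another cannot replace the priority queue. A separation of this kind for bandits appears in [10].

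**Example 15.** Build $\mathcal I_1$ with $|U|=k$ and with $\mathcal F$ the family of singletons. Use $k$ rounds in place of one hundred, so that $L=k^2$. The tree has depth three and $n=\Theta(k^2)$ vertices.

*Claim.* In Example 15, a strategy that never returns to a subtree of the root after leaving it loses a factor $\Omega(\sqrt n)$.

*Proof.* The proof of Lemma 10 does not depend on the number of rounds, so $\mathrm{OPT}\ge p_1$. Between two consecutive failed live probes, the strategy moves to a later round or to a new subtree. There are therefore at most $2k-1$ such probes. By (9), its gain is at most $(2k-1)\eta/(1-\eta)=O(1/k)$. ∎
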